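\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Add}{\textsf{Add}}
\newcommand{\Comb}{\textsf{cComb}}
\newcommand{\Cast}{\textsf{cCast}}
\newcommand{\All}{\textsf{cAllComb}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{\textbf{Combining With the Cloud in Directed Networks:\\
Semilattices Are Nearly as Easy as Sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Computing with the Cloud model of Afek, Giladi and Patt-Shamir, $n$ processing nodes communicate over links of prescribed bandwidth and through passive storage nodes, and local computation is free. Each node holds an $s$-bit operand, and the product of all operands under an associative operator is required. Near-optimal algorithms were given for two families of symmetric networks. General directed networks were left open.

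We treat directed networks for every \emph{regular commutative} operator, a class that contains all semilattices and all abelian groups. The local links and the number of clouds are arbitrary. We assume that each cloud downlink is at least as wide as the matching uplink. Let $Z$ be the time the slowest node needs to write or read one $s$-bit file. Our zero-error randomized algorithm delivers the product to the cloud and to all nodes in $O(Z\log^3 n)$ expected rounds, and every algorithm for this task needs $\Omega(Z)$ rounds. Algorithms that only multiply and forward whole operands can need $\Omega(\sqrt n)$ rounds when $Z=O(\log n)$.

The main step does not depend on the network. The join of $n$ elements of \emph{any} semilattice of size $2^s$ can be computed by $O(\log n)$ adaptive vector additions of total expected length $O(s\log^2 n)$ bits. It can also be computed on a blackboard with $O(s\log^2n+n)$ expected bits, which is within a factor $O(\log n)$ of the lower bound for bitwise OR.
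\end{abstract}

\section{Introduction}

Afek, Giladi and Patt-Shamir~\cite{AGP} proposed to model a cloud service as a passive storage node inside a bandwidth-limited network. Their central task is \emph{combining}: every node has a long operand, and the product of the operands must be computed. They showed that in wheels, and in symmetric networks whose local links carry a whole operand per round, combining takes little longer than uploading one operand. They asked whether a good approximation is possible in a general directed capacitated network.

An example shows where the difficulty lies. Take a complete binary tree with $k$ leaves, whose links have bandwidth $s$ and point to the root. The root can write $s$ bits per round to the cloud, and every node can read $s$ bits per round. Add $k$ source nodes, each with a link of bandwidth $s/k$ to every leaf. Any node can upload an $s$-bit operand in $O(\log k)$ rounds. The bitwise XOR of all operands takes no longer, because the $j$th leaf can handle the $j$th slice of every source.

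Now replace XOR by an arbitrary duplicate-insensitive merge, that is, by the join of a semilattice. Its operands need not have meaningful slices. If we insist on bringing two whole operands together before merging them, then $\Omega(\sqrt k)$ rounds are necessary (Theorem~\ref{thm:holistic}). We show that $O(\log^4k)$ expected rounds nevertheless suffice, whatever the semilattice is.

The reason is a general reduction: with a little interaction, every semilattice join can be computed by adding vectors that are not much longer than one operand. Vectors, in turn, can be added quickly in directed networks by network coding.

\subsection{Model Specification}

We use the \emph{Computing with the Cloud} (CWC) model of~\cite{AGP}. A network is a directed graph $G=(V,E,w)$ with positive integer bandwidths. We put $w(u,v)=0$ for absent links. The set $V$ consists of $n\ge2$ \emph{processing nodes} $V_p$ and any number of \emph{cloud nodes}, one of which is the target $v_c$. No link joins two clouds.

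Time proceeds in synchronous rounds, and a link $e$ carries at most $w(e)$ bits per round. A cloud only stores files. In one round, node $i$ may write a range of $w(i,c)$ bits to cloud $c$ and may read a range of $w(c,i)$ bits from it. Reads of a location may be concurrent, but writes are exclusive. As in~\cite{AGP}, the topology is known, local computation is free, and addresses cannot be used to evade the bandwidth limits. For the lower bounds we formalize the last point as follows: what a link $e$ delivers in a round, including write addresses and silence, takes one of $2^{O(w(e))}$ values. Logarithms are to base $2$.

\begin{definition}
A network has \textbf{wide downlinks} if $w(c,i)\ge w(i,c)$ for every cloud $c$ and every processing node $i$.
\end{definition}

This condition places no restriction on links between processing nodes.

\begin{definition}
The \textbf{time-expanded graph} $G_T$ has vertices $(v,t)$ for $v\in V$ and $0\le t\le T$. It has $w(u,v)$ parallel arcs from $(u,t)$ to $(v,t+1)$, and $s$ parallel \emph{holdover} arcs from $(v,t)$ to $(v,t+1)$. Let $Z(u,v)$ be the least $T$ for which $G_T$ has $s$ arc-disjoint paths from $(u,0)$ to $(v,T)$. The \textbf{timespan} of the network is
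\[
Z=\max_{i\in V_p}\max\{Z(i,v_c),\,Z(v_c,i)\}.
\]
\end{definition}

Thus $Z(i,v_c)$ and $Z(v_c,i)$ are the quickest-flow times for a single write and a single read by node $i$. We assume $Z<\infty$.

\subsection{Problems Considered and Main Results}

Each processing node $i$ holds $x_i\in\{0,1\}^s$, and $\otimes$ is an associative operator on $\{0,1\}^s$ with a unit. We consider the following tasks.
\begin{itemize}
\item \Comb: write $x_1\otimes\dots\otimes x_n$ to $v_c$.
\item \All: make this product available at $v_c$ and at all processing nodes. For example, run \Comb{} and then the cloudcast \Cast{} of~\cite{AGP}.
\item $\Add(d)$: each node holds a vector in $\F_p^d$, and all nodes must learn the sum. Throughout, $p$ is a fixed prime with $8n^2<p<16n^2$.
\end{itemize}

\begin{definition}
A commutative monoid is \textbf{regular} if for every element $a$ there is an element $b$ with $a^2b=a$. A \textbf{semilattice} is a commutative monoid in which $a^2=a$ for all $a$.
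\end{definition}

Semilattices and abelian groups are regular, and so are their products and mixtures such as ``add the values that carry the highest priority.'' The commutative operators named in~\cite{AGP} are of this kind: vector addition over a finite field, bitwise AND, OR and XOR, leader election, top-$k$ of a set, and deduplication. Our results are as follows.
\begin{itemize}
\item \emph{Combining in directed networks.} For every regular commutative operator and every network with wide downlinks, \All{} can be solved with zero error in $O(Z\log^3n)$ expected rounds (Theorem~\ref{thm:main}), and it requires $\Omega(Z)$ rounds (Theorem~\ref{thm:lb}). The same algorithm is within $O(\log^3 n)$ of optimal for \Comb{} alone whenever the slowest read takes at most a constant times as long as the slowest write.
\item \emph{Reduction to addition.} For every regular commutative operator, the product can be computed by $O(\log n)$ calls to \Add{} of total expected dimension $O(s\log n)$, with no other communication (Theorem~\ref{thm:reduction}).
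\item \emph{Joins on a blackboard.} In every semilattice of size $2^s$, the join can be computed in $O(\log n)$ rounds with $O(s\log^2n+n)$ expected bits (Theorem~\ref{thm:board}).
\item \emph{Limits.} A bound of $Z\cdot\mathrm{polylog}\,n$ is impossible for algorithms that handle only whole operands. It is also impossible in general if we drop wide downlinks or commutativity (Section~\ref{sec:limits}).
\end{itemize}
We do not settle whether regularity is needed. Also, our coding tables are shown to exist but are not constructed efficiently. The model permits this.

\paragraph{Overview of techniques.}
The nodes split at random into batches whose expected sizes double. Each node of a batch announces its operand joined with everything announced in earlier batches. An announcement may have $s$ bits and a batch may have $n/2$ members, so the announcements must be compressed.

We show that an \emph{entire batch} can be encoded in $O(s\log n)$ expected bits. The key observation is that the $k$ joins obtained by leaving out one of $k$ elements are all determined by $O(\log k)$ other joins. This gives an entropy inequality that holds under every input distribution. The minimax theorem converts it into a single code that works for every input, and linear hashing lets a batch speak through calls to \Add. For a general regular operator, the join identifies the subgroup that contains the product, and group characters then identify the product.

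We implement \Add{} by linear network coding in the time-expanded graph. A cloud cannot code, so the nodes that write to it do the coding on its behalf.

\paragraph{Paper organization.}
Section~\ref{sec:add} implements \Add. Section~\ref{sec:join} treats semilattices, and Section~\ref{sec:regular} proves the main theorem and its lower bound. Section~\ref{sec:limits} gives the impossibility results. Sections~\ref{sec:apps} and~\ref{sec:conc} contain applications and open problems.

\subsection{Related Work}

The closest work is~\cite{AGP}. It gives deterministic algorithms with $O(Z\log^2n)$ rounds for all commutative operators in symmetric networks with fat links, and with $O(Z\log n)$ rounds for all associative operators in wheels. In those networks its bounds are better than ours. Its algorithm for general graphs takes $O(\log n)$ times as long as a simultaneous write and read by all nodes, which can be $\Omega(nZ)$ rounds.

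Coding in directed networks is well understood for multicast~\cite{ACLY,KM} and for sums at one sink~\cite{RD}. Lemma~\ref{lem:code} is the standard algebraic argument from this literature. Emdin, Guerraoui and Paramonov~\cite{EGP} apply network coding to the time-expanded graph and determine the completion time of broadcast. Zhou and Sun~\cite{ZS} bound the rate of all-reduce for sums. Yang~\cite{Yang} finds bandwidth-optimal all-reduce schedules in symmetric networks with restricted switches. Cut-set bounds for general functions appear in~\cite{AFKZ}, and round bounds for undirected topologies in~\cite{CLLR}. The new ingredient in Section~\ref{sec:add} is the treatment of passive clouds.

Semilattices are the algebra behind duplicate-insensitive synopses~\cite{NGSA} and state-based replicated data types~\cite{SPBZ}. On a blackboard, Braverman and Oshman~\cite{BO} proved that set disjointness, and hence bitwise OR, needs $\Omega(s\log n+n)$ bits. For an arbitrary semilattice, the best earlier bound we know comes from random sampling in the style of Clarkson~\cite{Clarkson}. At most $s$ operands are essential to any join, so in a random order the running join changes $O(s\log n)$ times in expectation. This gives $O(s^2\log n+n)$ bits. Lee and Santha~\cite{LS} use the same counting for quantum query complexity. Our bound is linear in $s$, because we bound the entropy of the changes and not their number.

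Reductions to linear sketches are known for streaming algorithms that support deletions~\cite{LNW,KP}. A semilattice has no deletions, and our reduction uses interaction instead. We also borrow leave-one-out symmetrization from learning theory~\cite{HLW}, the minimax view of universal coding~\cite{CT}, and linear hashing from distributed source coding~\cite{KMa}.

\section{Adding Vectors in Directed Networks}\label{sec:add}

In this section we prove the following.

\begin{theorem}\label{thm:add}
In a network with wide downlinks, $\Add(d)$ can be solved deterministically in $O(\ceil{d/s}\,Z\log^2n)$ rounds.
\end{theorem}

\subsection{Dynamic Flows and Linear Codes}

\begin{theorem}[Ford and Fulkerson~\cite{FF}]\label{thm:ff}
If $T\ge Z(u,v)$, then $G_T$ has $s$ arc-disjoint paths from $(u,0)$ to $(v,T)$ that use holdover arcs only at $u$ and $v$.
\end{theorem}

Consider an acyclic multigraph in which some vertices have $s$ additional \emph{input arcs} or $s$ additional \emph{output arcs}. In a \emph{linear code}, each arc carries one symbol of $\F_p$. The symbol on a non-input arc is a fixed linear combination of the symbols entering its tail.

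\begin{lemma}\label{lem:code}
Suppose that for $i=1,\dots,n$ there are $s$ arc-disjoint paths from the input arcs of a vertex $\alpha_i$ to the output arcs of a vertex $\beta_i$. Then there is a linear code in which, for every $i$, the $s\times s$ transfer matrix $M_i$ from the inputs of $\alpha_i$ to the outputs of $\beta_i$ is invertible.
\end{lemma}
\begin{proof}
Treat the coefficients, one for each pair of consecutive arcs, as indeterminates. Apply the Lindstr\"om--Gessel--Viennot lemma to the line graph. It expresses $\det M_i$ as a signed sum of monomials, one for each system of $s$ arc-disjoint paths from the inputs of $\alpha_i$ to the outputs of $\beta_i$. The monomials are multilinear and distinct, so $\det M_i\neq0$. The product $\prod_i\det M_i$ has degree at most $n<p$ in each indeterminate. Hence it is nonzero at some point over $\F_p$.
\end{proof}

\subsection{Coding Through a Passive Cloud}

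Fix a cloud $c$. Let $a_u=w(u,c)$ and $A=\sum_ua_u$, and suppose $A>0$. A \emph{pattern} describes how a flow crosses a copy of $c$ in $G_T$. It consists of $k$ of the $A$ entering arcs, together with integer demands $d_j\le w(c,j)$, $j\in V_p$, that sum to $k$.

\begin{lemma}\label{lem:relay}
Assume wide downlinks, and let $n$ patterns be given. There is an acyclic graph, called a \emph{relay}, with the same $A$ entering arcs and with leaving arcs directed to processing nodes, such that:
\begin{enumerate}
\item[(i)] For each pattern there are $k$ arc-disjoint paths that start with its $k$ arcs, and $d_j$ of them leave to node $j$.
\item[(ii)] Any linear code on the relay can be executed in $O(\log^2n)$ rounds, using only the links of $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} Let $g=\max\{1,\floor{A/2n}\}$, so that $A/4n\le g\le A$. Let $K=2^\kappa$ satisfy $4A\le Kg<8A$. Then $K<32n$. The relay uses arrays $F_0,\dots,F_{2\kappa}$ stored in $c$. Each array has $K$ blocks, indexed modulo $K$. A block has $g$ cells, and a cell holds one symbol.

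Nodes with $a_u<g$ contribute at most $n(g-1)\le A/2$ to $A$. Therefore $\sum_u\floor{a_u/g}\ge A/4g>K/32$. So we can give each block index an \emph{owner}, in such a way that node $u$ owns an interval of at most $32\floor{a_u/g}$ indices. The relay operates in three stages.
\begin{itemize}
\item Each node $u$ writes its $a_u$ entering symbols to its own range of $F_0$.
\item For $\ell=1,\dots,2\kappa$, the owner of $b$ computes block $b$ of $F_\ell$ from blocks $b$ and $b-2^{(\ell-1)\bmod\kappa}$ of $F_{\ell-1}$.
\item Each node $j$ reads $R=2\ceil{\log n}+1$ \emph{windows} of $F_{2\kappa}$. A window is a cyclic interval of $2\min\{w(c,j),A\}$ cells.
\end{itemize}
As a graph, the relay has a vertex for each cell and a vertex for each computation of a block. It has an arc for each write or read of a cell.

\emph{Proof of (ii).} A cell has at most one incoming arc. A linear code can therefore only multiply its content by scalars, and the readers can do this themselves. For each array, node $u$ reads and writes $O(1)$ ranges of $O(a_u)$ cells. Since $w(c,u)\ge a_u$, this takes $O(\log p)$ rounds. Each window also takes $O(\log p)$ rounds. The total is $O((\kappa+R)\log p)=O(\log^2n)$.

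\emph{Proof of (i).} Choose the windows independently and uniformly, and fix a pattern. Go over the nodes in order, and let node $j$ claim $d_j$ unclaimed cells from its windows. At most $A$ cells, which is at most a quarter of the array, are ever claimed. By Markov's inequality, each window of $j$ is at least half free with probability at least $1/2$, and then it has $d_j$ free cells. So $j$ fails with probability at most $2^{-R}$. As $n^22^{-R}<1$, some choice of windows serves all nodes in all $n$ patterns.

It remains to connect the $k$ cells of $F_0$ used by a pattern to the $k$ claimed cells of $F_{2\kappa}$. We do this with a fractional flow. From $F_0$ to $F_\kappa$, each block passes half of its load to each of its two successors. Every new load is an average of two old loads, so no block carries more than $g$. The identity
\[
\prod_{\ell=0}^{\kappa-1}\frac{1+z^{2^\ell}}2=\frac1K\sum_{b=0}^{K-1}z^b
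\]
shows that every block of $F_\kappa$ carries exactly $k/K$. Going backwards from $F_{2\kappa}$, let each block draw half of its load from each of its two predecessors. This produces the same uniform load on $F_\kappa$. In the intermediate arrays, spread the load of each block evenly over its cells. The resulting flow respects unit capacities, so an integral flow exists as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
It suffices to treat $d=s$. Fix a processing node $r$ and let $T=2Z$. Going through $v_c$ shows that $Z(i,r)\le T$ for every $i\in V_p$. By Theorem~\ref{thm:ff}, there are $s$ arc-disjoint paths from $(i,0)$ to $(r,T)$ that never wait at a cloud.

Delete the holdover arcs of all clouds, and delete the cloud copies that then have no entering or no leaving arc. At each remaining copy, the $n$ path systems induce $n$ patterns. Replace the copy by the corresponding relay. By Lemma~\ref{lem:relay}(i), each $(i,0)$ still has $s$ arc-disjoint paths to $(r,T)$.

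Apply Lemma~\ref{lem:code} with $\alpha_i=(i,0)$ and $\beta_i=(r,T)$. A node $i$ holding the vector $z_i$ feeds $M_i^{-1}z_i$ into its input arcs. By linearity, $r$ receives $\sum_iz_i$. Next repeat the construction with $\alpha_i=(r,0)$ and $\beta_i=(i,T)$. Now $r$ feeds in the sum, and node $i$ recovers it by inverting its transfer matrix.

Different clouds use different links, so their relays run in parallel, each in fresh files. Each of the $2T$ time layers takes $O(\log^2n)$ rounds.
\end{proof}

\section{Computing Joins}\label{sec:join}

In this section there is no network. Let $L$ be a semilattice, with its operation written $\vee$ and its unit written $0$. The inputs come from a finite set $\Sigma\subseteq L$. Let $J$ be the set of joins of at most $n$ elements of $\Sigma$, including $0$, and let $\sigma\ge1$ be an integer with $|J|\le2^\sigma$. If $|L|\le2^s$, we may take $\sigma=s$. We write $H$ for entropy and $I$ for mutual information.

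\subsection{A Leave-One-Out Inequality}

\begin{lemma}\label{lem:loo}
Let $U_1,\dots,U_k$ be random elements of $L$ with an arbitrary joint distribution, such that the join of every subfamily lies in $J$. Let $Y=\bigvee_iU_i$ and $U_{-i}=(U_j)_{j\neq i}$. Then
\[
\sum_{i=1}^kH(Y\mid U_{-i})\le\sigma\,(2\ceil{\log k}+1).
\]
\end{lemma}
\begin{proof}
Give the indices distinct binary labels of length $\ceil{\log k}$, and let $i_b$ be bit $b$ of the label of $i$. For $\beta\in\{0,1\}$ put $Y_{b,\beta}=\bigvee_{j:\,j_b=\beta}U_j$. Let $W$ be the list of $Y$ and all the $Y_{b,\beta}$. Then $H(W)\le\sigma(2\ceil{\log k}+1)$.

Let $Y_{-i}=\bigvee_{j\ne i}U_j$. Every $j\neq i$ differs from $i$ in some bit, and repeating an element does not change a join. Hence $Y_{-i}=\bigvee_bY_{b,1-i_b}$, and $W$ determines both $Y$ and $Y_{-i}$. Therefore
\begin{align*}
I(U_i;W\mid U_{<i})&\ge I(U_i;\,Y,Y_{-i}\mid U_{<i})\ge I(U_i;Y\mid Y_{-i},U_{<i})\\
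&=H(Y\mid Y_{-i},U_{<i})\ge H(Y\mid U_{-i}).
\end{align*}
The equality holds because $Y=U_i\vee Y_{-i}$. The last step holds because $U_{-i}$ determines $Y_{-i}$ and $U_{<i}$. By the chain rule, the left-hand sides sum to $I(U_1,\dots,U_k;W)\le H(W)$.
\end{proof}

\noindent\emph{Remark.} Idempotence is essential. For the XOR of $k$ independent uniform $\sigma$-bit strings, the corresponding sum equals $k\sigma$.

\subsection{Announcing in Batches}

Let $m=\ceil{\log n}$. Put $\pi_0=2^{-m}$, and $\pi_t=2^{t-1-m}$ for $1\le t\le m$. These numbers sum to $1$. Algorithm~\ref{alg:join} specifies what is announced, and we discuss the encoding afterwards.

\begin{algorithm}[ht]
\caption{Computing $x_1\vee\dots\vee x_n$}\label{alg:join}
\begin{algorithmic}[1]
\STATE Each node independently joins batch $t\in\{0,\dots,m\}$ with probability $\pi_t$
\STATE $y_{-1}:=0$
\FOR{$t:=0$ \textbf{to} $m$}
\STATE Each node $i$ of batch $t$ computes $v_i:=x_i\vee y_{t-1}$
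\STATE\label{line:announce} The multiset of these values is made known to all nodes
\STATE $y_t:=$ the join of $y_{t-1}$ and these values
\ENDFOR
\RETURN $y_m$
\end{algorithmic}
\end{algorithm}

The output is always correct. The \emph{history} $h_t$ is the sequence of multisets announced by batches $0,\dots,t$, and $h_{-1}$ is empty. A history does not name the speakers, but it determines $y_t$ and the batch sizes $k_0,\dots,k_t$.

A \emph{predictor} $q$ assigns to each history $h$ a distribution $q(\cdot\mid h)$ on $J$. The \emph{loss} of a node $i$ in batch $t$ is
\[
\lambda_i=\log\frac1{q(v_i\mid h_{t-1})}.
\]

\begin{lemma}\label{lem:predictor}
There is a predictor, all of whose probabilities are at least $1/(n|J|)$, such that $\E\sum_i\lambda_i\le9\sigma m^2$ for every input $x\in\Sigma^n$. The expectation is over the choice of batches.
\end{lemma}
\begin{proof}
Let $f(q,x)$ be the expected total loss. The predictors with all probabilities at least $1/(n|J|)$ form a compact convex set, on which $f(\cdot,x)$ is continuous and convex. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $\Sigma^n$, such a predictor with $\E_{X\sim\mu}f(q,X)\le9\sigma m^2$.

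Histories do not name the speakers, so $f(q,x)$ is invariant under permutations of $x$. We may therefore assume that $X=(X_1,\dots,X_n)$ is exchangeable. We may then also assume that the batches are consecutive intervals of indices, whose sizes $(k_0,\dots,k_m)$ are multinomial and independent of $X$.

Given $h_t$, put $a=k_0+\dots+k_t$. Let $q^*(\cdot\mid h_t)$ be the conditional distribution of $X_{a+1}\vee y_t$ given $h_t$. It is defined arbitrarily if $a=n$ or if $h_t$ has probability zero. Further conditioning on the later batch sizes does not change this distribution. By exchangeability, it is the conditional distribution of the announcement of every member of batch $t+1$.

Fix all the batch sizes. Under $q^*$, the expected loss of batch $0$ is at most $k_0\sigma$. For $t\ge0$, the expected loss of a nonempty batch $t+1$ is $k_{t+1}H(Y\mid h_t)$, where $Y=X_{a+1}\vee y_t$.

To bound this entropy, put $j=k_t$. Let $U_1,\dots,U_j$ be the announcements of batch $t$, and let $U_{j+1}=X_{a+1}\vee y_{t-1}$. The last value is what node $a+1$ would have announced had it belonged to batch $t$. Given $h_{t-1}$, the variables $U_1,\dots,U_{j+1}$ are exchangeable, and their join is $Y$. In particular, given $h_t$, the order of $U_1,\dots,U_j$ is independent of $Y$. Hence
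\[
H(Y\mid h_t)=H(Y\mid U_1,\dots,U_j,h_{t-1})
=\frac1{j+1}\sum_{i=1}^{j+1}H(Y\mid U_{-i},h_{t-1})\le\frac{\sigma(2m+1)}{k_t+1}.
\]
The inequality is Lemma~\ref{lem:loo}, applied for each value of $h_{t-1}$, together with $j+1\le n$.

Now average over the sizes. Moving one node from batch $t+1$ to batch $t$ multiplies the multinomial probability by $\frac{k_{t+1}}{k_t+1}\cdot\frac{\pi_t}{\pi_{t+1}}$. Thus
\[
\E\,\frac{k_{t+1}}{k_t+1}\le\frac{\pi_{t+1}}{\pi_t}\le2 .
\]
Also $\E k_0\le1$. The expected total loss of $q^*$ is therefore at most $\sigma+2m\sigma(2m+1)\le7\sigma m^2$.

Finally, mix $q^*$ with the uniform distribution on $J$, giving the latter weight $1/n$. This provides the required lower bound on the probabilities, and it adds at most $n\log\frac n{n-1}\le2$ to the total loss.
\end{proof}

The predictor depends only on $L$, $\Sigma$ and $n$, so all nodes can agree on it in advance. We use it in two ways. In the \emph{blackboard} model, every message is seen by all nodes, and several nodes may write in one round.

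\begin{theorem}\label{thm:board}
The join can be computed on a blackboard, with public coins and zero error, in $O(\log n)$ rounds and with $O(\sigma\log^2n+n)$ expected bits.
\end{theorem}
\begin{proof}
Choose the batches with public coins. In round $t$, each node of batch $t$ writes $v_i$ in a Shannon code for $q(\cdot\mid h_{t-1})$. This takes $\ceil{\lambda_i}$ bits. Now apply Lemma~\ref{lem:predictor}.
\end{proof}

\begin{theorem}\label{thm:joinadd}
The join can be computed, with private coins and zero error, by $O(\log n)$ calls to \Add{} whose dimensions sum to $O(\sigma\log n)$ in expectation.
\end{theorem}
\begin{proof}
We implement Line~\ref{line:announce} by two calls. Nodes outside batch $t$ contribute zero vectors to both.

The first call computes $k_t$ and $B_t=\frac1n\sum_i\ceil{n\lambda_i}$, where the sum is over batch $t$. Each node contributes a $1$ and the digits of $\ceil{n\lambda_i}$ in base $8n$. Since $\lambda_i\le\sigma+\log n$, there are $O(\sigma)$ digits. Since $p>8n^2$, no coordinate overflows. The total loss of the batch is at most $B_t$ and at least $B_t-1$.

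Let $\mathcal S$ be the family of multisets of $k_t$ elements of $J$ whose total loss under $q(\cdot\mid h_{t-1})$ is at most $B_t$. All nodes know $\mathcal S$, and it contains the true multiset. Each member of $\mathcal S$, listed in some order, has probability at least $2^{-B_t}$ under $k_t$ independent draws from $q(\cdot\mid h_{t-1})$. So $|\mathcal S|\le2^{B_t}$.

Put $d_t=\ceil{2B_t/\log p}$ and consider a uniformly random map $\eta:J\to\F_p^{d_t}$. Multiplicities are at most $n<p$. Hence two distinct multisets have the same sum of $\eta$-values with probability $p^{-d_t}\le4^{-B_t}$. There are fewer than $4^{B_t}$ pairs in $\mathcal S$, so some $\eta$ separates them all. All nodes select the lexicographically first such map. The second call adds the vectors $\eta(v_i)$, and the sum identifies the multiset.

By Lemma~\ref{lem:predictor}, $\E\sum_tB_t=O(\sigma m^2)$. Since $\log p\ge m$, we get $\E\sum_td_t=O(\sigma m)$.
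\end{proof}

\section{Combining Regular Commutative Operators}\label{sec:regular}

\subsection{The Upper Bound}

We recall the classical structure of a regular commutative monoid $M$~\cite{Clifford}. For $a\in M$, choose $b$ with $a^2b=a$ and put $a^\circ=ab$. This does not depend on the choice: if also $a^2b'=a$, then $ab=a^2b'b=ab'$. The definition gives
\[
a^\circ a^\circ=a^\circ,\qquad aa^\circ=a,\qquad(aa')^\circ=a^\circ a'^\circ,
\]
and $e^\circ=e$ for every idempotent $e$. Thus $a\mapsto a^\circ$ is a homomorphism onto the semilattice of idempotents. For an idempotent $e$, the set $M_e=\{a:a^\circ=e\}$ is an abelian group with identity $e$, in which the inverse of $a$ is $be$.

The next theorem allows $M$ to be infinite, which is useful in Section~\ref{sec:apps}.

\begin{theorem}\label{thm:reduction}
Let $M$ be a regular commutative monoid, and let $\Sigma\subseteq M$ be finite. Suppose that the set $P$ of products of at most $n$ elements of $\Sigma$ has size at most $2^\sigma$, where $\sigma\ge1$ is an integer. Then the product of inputs $x_1,\dots,x_n\in\Sigma$ can be computed, with private coins and zero error, by $O(\log n)$ calls to \Add{} whose dimensions sum to $O(\sigma\log n)$ in expectation.
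\end{theorem}
\begin{proof}
Let $y=x_1\cdots x_n$. The nodes first compute $e=y^\circ=x_1^\circ\cdots x_n^\circ$ by Theorem~\ref{thm:joinadd}. The theorem applies because all relevant joins lie in $\{a^\circ:a\in P\}$.

Now $y=ye=\prod_i(x_ie)$, and each $x_ie$ lies in $M_e$. Let $\Gamma$ be the subgroup of $M_e$ generated by the finite set $\{xe:x\in\Sigma\}\cap M_e$. All nodes know $\Gamma$, and $y\in P\cap\Gamma$.

Let $\chi:\Gamma\to\mathbb R/\mathbb Z$ be a Haar-random character. For $a\ne e$, the value $\chi(a)$ is uniform on a nontrivial closed subgroup of $\mathbb R/\mathbb Z$. It is therefore at distance at least $1/4$ from $0$ with probability at least $1/3$. We have $4^\sigma(2/3)^{4\sigma}<1$. So there are characters $\chi_1,\dots,\chi_{4\sigma}$ such that any two distinct elements of $P\cap\Gamma$ are at distance at least $1/4$ under one of them. The nodes fix such characters in advance for each $e$.

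Represent $\chi_j(x_ie)$ in $[0,1)$. In one more call, node $i$ contributes the vector
\[
\bigl(\floor{8n\,\chi_j(x_ie)}\bigr)_{j=1}^{4\sigma}.
\]
No coordinate overflows, and the rounding errors add up to less than $n/8n$. So the sum places each $\chi_j(y)$ in a known arc of length $1/8$. Only one element of $P\cap\Gamma$ is consistent with all these arcs.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every regular commutative operator on $\{0,1\}^s$ and every directed network with wide downlinks, \All{} can be solved with zero error in $O(Z\log^3n)$ expected rounds.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:reduction} with $\sigma=s$, and implement each call by Theorem~\ref{thm:add}. The dimensions $d$ of the calls are known to all nodes, and they satisfy $\E\sum\ceil{d/s}=O(\log n)$. So all processing nodes learn the product in $O(Z\log^3n)$ expected rounds.

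A flow of value $s$ can enter $v_c$ within $Z$ rounds, so $Z\sum_uw(u,v_c)\ge s$. The nodes therefore finish by writing disjoint ranges of the product to $v_c$ in $Z$ rounds.
\end{proof}

\subsection{The Lower Bound}

The following cut argument extends the lower bounds of~\cite{AGP} for single reads and writes.

\begin{theorem}\label{thm:lb}
For every operator on $\{0,1\}^s$ with a unit, and every network with wide downlinks, a zero-error algorithm needs $\Omega(Z)$ expected rounds for \All{} and $\Omega(\max_iZ(i,v_c))$ expected rounds for \Comb, on some input.
\end{theorem}
\begin{proof}
Let $T\ge1$ be an integer bound on the expected time. Fix $i\in V_p$ and a node $v\ne i$ that must obtain the product. Give $i$ an arbitrary string and give all other nodes the unit, so that the product is the input of $i$. By Markov's inequality and averaging, we can fix the coins so that the algorithm ends within $4T$ rounds for at least $\frac34 2^s$ of these inputs.

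Let $F$ be the size of a minimum cut between $(i,0)$ and $(v,4T)$ in $G_{4T}$. If $F<s$, the cut contains no holdover arcs. By induction on time, the final state of $v$ is then determined by what is delivered across the cut. Hence $2^{O(F)}\ge\frac342^s$. In either case $F=\Omega(s)$. Repeating a maximum flow $O(1)$ times gives $Z(i,v)=O(T)$.

Taking $v=v_c$ proves the bound for \Comb. For \All{} we get $Z(u,v_c)=O(T)$ and $Z(u,i)=O(T)$ for all processing nodes $u$ and $i$. It remains to bound $Z(v_c,i)$.

The first bound and wide downlinks give $\sum_uw(v_c,u)=\Omega(s/T)$. So within $O(T)$ rounds the cloud can hand $s_u$ units of flow to each node $u$, where $\sum_us_u=s$. Scale the flow from $u$ to $i$ by $s_u/s$, and add these flows over all $u$. This convex combination is feasible, and it delivers all $s$ units to $i$ in another $O(T)$ rounds. By integrality, $Z(v_c,i)=O(T)$.
\end{proof}

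\section{Limits on Near-Optimal Combining}\label{sec:limits}

We give three families of networks with small timespan in which combining is slow. The first shows that our algorithm has to look inside the operands.

Call an algorithm \emph{holistic} if it evaluates a binary computation tree over the inputs, subject to two rules. Each multiplication takes place at one processing node that holds both operands. Each operand is moved from where it is produced to where it is used by forwarding its $s$ bits. The algorithms of~\cite{AGP} for holistic operators follow this scheme.

\begin{theorem}\label{thm:holistic}
There are networks with wide downlinks and $Z=O(\log n)$ in which every holistic algorithm for \Comb{} needs $\Omega(\sqrt n)$ rounds.
\end{theorem}
\begin{proof}
Take the network of the introduction, where $k$ is a power of $2$ that divides $s$. It has $n=3k-1$ and $Z\le\log k+2$. Consider an execution with $T\le k/2$ rounds, and choose a power of two $b$ with $k/4T<b\le k/2T$. There are fewer than $4T$ subtrees with $b$ leaves. Call the links leaving their roots \emph{upper links}. Together they carry at most $4T^2s$ bits.

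For each source node $u$, follow the computation tree upwards from its input. Let $z_u$ be the first value that is used, or stored as the result, somewhere other than $u$. This value is produced at $u$, so different sources give different vertices of the computation tree.

Each of the subtrees receives at most $Tbs/k\le s/2$ bits directly from $u$. Every other route out of $u$ crosses an upper link. Hence at least $s/2$ bits of $z_u$ cross upper links. We conclude that $ks/2\le4T^2s$, that is, $T\ge\sqrt{k/8}$.
\end{proof}

\begin{theorem}\label{thm:thin}
There are networks without wide downlinks, and with $Z=2$, in which zero-error \All{} for bitwise XOR needs $\Omega(n/\log n)$ expected rounds.
\end{theorem}
\begin{proof}
Every processing node has an uplink to $v_c$. Only one node $r$ has a downlink, and $r$ has a link to every other processing node. All these links have bandwidth $s$, and there are no others.

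Suppose that the expected time is at most $T\le n$. Fix the input of $r$. Fix the coins so that at least half of the $2^{(n-1)s}$ inputs of the other nodes finish within $2T$ rounds. For each of the at most $2Ts$ bits read by $r$, record its value, and the writer and round of the last write to its location, if there was one. There are $2^{O(Ts\log n)}$ such records.

A record determines everything $r$ does, and hence every message that the other nodes receive. Consistency with the record is then a separate condition on the input of each node: the node makes the recorded writes and does not overwrite them before they are read. So the inputs with a given record form a product set, on which the output of $r$ is constant. A product set on which XOR is constant is a single point. Thus $O(Ts\log n)\ge(n-1)s-1$.
\end{proof}

\begin{theorem}\label{thm:noncomm}
There are symmetric networks with $Z\le3$ and non-commutative group operators for which \Comb{} needs $\Omega(n)$ expected rounds.
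\end{theorem}
\begin{proof}
Let $n$ be even and $s=2d+1$. Put the odd nodes in one star and the even nodes in another. Join the two centers, and attach $v_c$ to one of them. All links have bandwidth $s$. The operator is that of the Heisenberg group on $\F_2^d\times\F_2^d\times\F_2$:
\[
(a,b,c)\otimes(a',b',c')=(a+a',\ b+b',\ c+c'+\langle a,b'\rangle).
\]
Give $(a_j,0,0)$ to node $2j-1$ and $(0,b_j,0)$ to node $2j$. The last coordinate of the product is $\sum_j\langle a_1+\dots+a_j,\,b_j\rangle$. This is the inner product of two arbitrary vectors of length $dn/2$, one held by each star. Computing it requires $\Omega(dn)$ bits of randomized communication~\cite{CG}, and only $O(s)$ bits pass between the stars per round.
\end{proof}

\section{Applications}\label{sec:apps}

\paragraph{Deduplication and replicated state.}
The deduplication operator of~\cite{AGP} unites sets of pairs (hash, owner) and keeps the smallest owner of each hash. Suppose there are at most $N$ distinct files and hashes have $b$ bits. Collapsing all sets with more than $N$ hashes into one absorbing element gives a semilattice of size $2^s$ with $s=O(N(b+\log n))$. So deduplication takes $O(Z\log^3n)$ expected rounds in every network with wide downlinks. The same bound holds for synchronizing all replicas of any state-based replicated data type~\cite{SPBZ} whose states and merged states fit in $s$ bits.

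\paragraph{Networks without a cloud.}
Our reduction also applies to all-reduce in an ordinary directed capacitated network. Take $Z=\max_{i,j}Z(i,j)$. No relays are needed, so a time layer in the proof of Theorem~\ref{thm:add} costs only $O(\log p)$ rounds. Every regular commutative operator then takes $O(Z\log^2n)$ expected rounds, and the cut argument of Theorem~\ref{thm:lb} shows that $\Omega(Z)$ are needed.

\paragraph{Some operators that are not regular.}
Theorem~\ref{thm:reduction} applies whenever the product can be decoded from a product in a regular commutative monoid with few reachable elements. With wide downlinks, the expected time is then $O(\ceil{\sigma/s}Z\log^3n)$. For example, saturating counters can be added in $\mathbb Z^d$ and capped at the end, which gives $\sigma=O(s\log n)$.

\section{Conclusion and Open Problems}\label{sec:conc}

For regular commutative operators and wide downlinks, one read and one write determine the time of \All{} in a directed network, up to a factor $O(\log^3n)$. Several questions remain.

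The main one is whether Theorem~\ref{thm:main} holds for \emph{all} commutative operators. Our proof uses idempotence in Lemma~\ref{lem:loo} and inverses in Theorem~\ref{thm:reduction}. A nilpotent monoid offers neither.

Our algorithm needs the nodes to receive feedback. We do not know how well \Comb{} alone can be approximated when reading is much slower than writing.

On a blackboard, a factor of $\log n$ separates Theorem~\ref{thm:board} from the lower bound for OR. Is OR the hardest semilattice of its size? Finally, it would be useful to know for which semilattices the predictor of Lemma~\ref{lem:predictor} and the decoding in Theorem~\ref{thm:joinadd} can be computed efficiently.

\end{document}
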